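# Context-free Recognition with Monotone Transformers: Tight Bounds on Looping and Padding

Claude

*Autonomous unpublished manuscript*

## Abstract

Jerad et al. (2026) show that $O(\log N)$ looping layers and $O(N^6)$ padding symbols let a transformer recognize any context-free language (CFL). Their parser is *monotone*: replacing an input symbol by a mask, which may stand for any symbol, can only add to what each layer derives. We ask how much looping and padding a monotone transformer needs, and prove unconditionally that both of their bounds are optimal. For one fixed CFL, depth $N^{o(1)}$ forces $N^{6-o(1)}$ padding, and polynomial padding forces depth $\Omega(\log N)$. For linear CFLs the exact padding exponent is $3$. The hard languages are unambiguous languages with a mask symbol added. Our lower bounds allow content-dependent attention, layer normalization, negative weights and non-uniform parameters, provided each layer as a whole preserves order. The main tool is a lifting lemma that counts positions, however many other positions each one attends to.

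## 1 Introduction

Looping and padding let a transformer run a parallel parser. Jerad et al. (2026) recognize every CFL with $O(\log N)$ looping layers and $O(N^6)$ padding symbols. They lower the padding to $O(N^3)$ for unambiguous grammars, with more looping, and to $O(N^2)$ for unambiguous linear ones. All three are upper bounds. The exponent $6$ goes back to the parallel parsers of Ruzzo (1980) and Rytter (1985). The standard hardness results for parsing are conditional and reach at most cubic cost (Lee, 2002; Abboud et al., 2015), so they do not explain it.

We start from a property of the $O(N^6)$ construction. It reads a symbol only by asking which nonterminals can produce it, and it never uses the absence of one item to derive another. A symbol with more readings therefore yields at least as many items at every layer. In particular, the construction decides at no extra cost whether a partly masked string can be completed to a grammatical one. Deductive parsers in general behave this way (Shieber et al., 1995). Our question is: *how much looping and padding does a transformer need if its layers preserve order in this sense?*

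We determine both quantities (Table 1). The exponent $6$ is exact, and so is logarithmic looping. For linear grammars the exponent is $3$. Unambiguity of the underlying grammar saves nothing once masks are present. To our knowledge, this is the first lower bound in any model that matches the exponent of Rytter's parser.

Existing lower bounds for monotone circuits of fan-in two do not give this result. An attention layer on $P$ positions has $P^2$ connections, so converting it to such a circuit can square the size. Moreover, a layer that preserves order may be built from operations that do not. Lemma 4.6 handles both difficulties.

| Class of $L$ | Padding sufficient | Padding necessary | Looping |
|---|---|---|---|
| General or unambiguous CFLs | $O(N^6)$ (Jerad et al.) | $N^{6-o(1)}$ | $\Theta(\log N)$ |
| Linear or unambiguous linear CFLs | $O(N^3)$ | $N^{3-o(1)}$ | $\Theta(\log N)$ |

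*Table 1: Worst-case resources for monotone transformers recognizing $L$ with masks. The padding bounds are for depth $N^{o(1)}$, and the looping bounds are for polynomial padding.*

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $\overleftarrow{u}$ for the reversal of a string $u$. Vectors, and tuples of vectors, are compared coordinatewise.

### 2.1 Context-free Grammars and Masks

A grammar is **unambiguous** if every string has at most one parse tree. It is **linear** if every right-hand side has at most one nonterminal.

Let $?\notin\Sigma$ be a **mask** symbol. For $L\subseteq\Sigma^*$, the **masked language** $L^?$ consists of the strings over $\Sigma\cup\{?\}$ that become members of $L$ when each mask is replaced by a suitable symbol. If $L$ is context-free or linear, so is $L^?$.

We use the items of Jerad et al. For an input $w$, the **item** $(i,\mathrm A,j]$ asserts that $\mathrm A$ derives $w_{i+1}\cdots w_j$. The **slashed item** $(i,\mathrm A,j]/(p,\mathrm B,q]$ asserts that $\mathrm A$ derives $w_{i+1}\cdots w_p\,\mathrm B\,w_{q+1}\cdots w_j$.

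### 2.2 Monotone Transformers

Our model keeps one feature of attention: the effect of any set of positions on a query has a short summary. Communication lower bounds for transformers use the same feature (Sanford et al., 2023; Chen et al., 2024).

**Definition 2.1.** A **transformer** for inputs of length $N$ has $P$ positions, which hold the input, BOS, EOS and the padding. It has **depth** $D\ge1$, **width** $W$ and **capacity** $c$, and computes states $h^\ell_p\in\mathbb R^W$ for $0\le\ell\le D$. The set $S^\ell_p$ of values that $h^\ell_p$ takes over all inputs has size at most $2^c$.

- The initial state $h^0_p$ is an arbitrary function $\mathrm{emb}_p$ of the symbol at $p$.
- Layer $\ell$ computes $h^\ell_p=f^\ell_p(h^{\ell-1}_1,\dots,h^{\ell-1}_P)$, where $f^\ell_p$ is defined on $\prod_q S^{\ell-1}_q$.
- For each $\ell$, $p$ and $Q\subseteq[P]\setminus\{p\}$, there is a **summary** of $Q$. It is a function of $u_p$ and $(u_q)_{q\in Q}$ with at most $2^c$ values. If $u$ and $u'$ agree outside $Q$ and have the same summary, then $f^\ell_p(u)=f^\ell_p(u')$.
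- A classifier maps $h^D_{\mathrm{EOS}}$ to $\{0,1\}$.

We consider families with one transformer for each $N$, and call a family **narrow** if $W,c=N^{o(1)}$. Constant-width, log-precision transformers with polynomial padding are narrow, with $c=O(\log N)$ (Appendix A). Looped transformers are the special case in which layers repeat.

**Definition 2.2.** A transformer is **monotone** if:

- $\mathrm{emb}_p(a)\le\mathrm{emb}_p(?)$ for every input position $p$ and $a\in\Sigma$;
- $u\le u'$ implies $f^\ell_p(u)\le f^\ell_p(u')$ for all $u,u'\in\prod_q S^{\ell-1}_q$;
- the classifier is nondecreasing.

An injective position-wise re-encoding of the states gives another transformer in the sense of Definition 2.1. So our lower bounds apply whenever a model is monotone in *some* system of $N^{o(1)}$ coordinates.

## 3 Monotone Recognition of CFLs

We first record the upper bounds. The first is the construction of Jerad et al. with the truth values "false" and "unknown" merged. The second is the usual divide and conquer for linear grammars (cf. Atallah et al., 1989). We state both in the model of Definition 2.1.

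**Proposition 3.1.** *For every CFL $L$, monotone transformers of constant width and capacity recognize $L^?$ with depth $O(\log N)$ and $O(N^6)$ padding. If $L$ is linear, $O(N^3)$ padding suffices.*

*Proof.* Embed each $a\in\Sigma$ as a one-hot vector and the mask as the all-ones vector. A position can compute an AND or an OR of any bits of the previous layer, with one-bit summaries. It therefore suffices to count such gates.

For a grammar in Chomsky normal form, items of length one are read off the embeddings. Consider three deduction rules:

1. For $\mathrm A\to\mathrm{BC}$, derive $(i,\mathrm A,j]/(i,\mathrm B,k]$ from $(k,\mathrm C,j]$, and symmetrically.
2. Derive $\iota/\iota''$ from $\iota/\iota'$ and $\iota'/\iota''$.
3. Derive $\iota$ from $\iota/\iota'$ and $\iota'$.

These rules derive only true assertions, and they derive every true item within $O(\log N)$ parallel rounds (Rytter, 1985). Use one AND position for each of the $O(N^6)$ rule instances and one OR position for each item or slashed item, and loop.

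For a linear grammar, take rules of the forms $\mathrm A\to a\mathrm B$, $\mathrm A\to\mathrm Ba$ and $\mathrm A\to a$. Recognition reduces to a product of $N-1$ Boolean matrices, each relating items of one length to items that are one symbol shorter. A product of $g$ consecutive matrices has only $O(g)$ possibly true entries per row, since the left endpoint moves by at most $g$. Multiplying two such products costs $O(Ng^2)$ gates. A balanced tree of multiplications has depth $O(\log N)$ and costs $\sum_{g=1,2,4,\dots}O(N/g)\cdot O(Ng^2)=O(N^3)$. ∎

## 4 Lower Bounds for Monotone Recognition

Lemma 4.5 below provides an unambiguous CFL $L_1$ and an unambiguous linear CFL $L_2$ for which Proposition 3.1 is tight.

**Theorem 4.1 (Padding).** *Narrow monotone transformers of depth $N^{o(1)}$ need $N^{6-o(1)}$ padding symbols to recognize $L_1^?$, and $N^{3-o(1)}$ to recognize $L_2^?$.*

**Theorem 4.2 (Looping).** *Narrow monotone transformers with polynomial padding need depth $\Omega(\log N)$ to recognize $L_1^?$ or $L_2^?$.*

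The proofs have three parts. We show that a contradiction on a grid is hard to locate (§4.1), encode the grid in a string (§4.2), and transfer the hardness to transformers (§4.3).

### 4.1 A Pebble Game on Grids

Let $\Phi$ be an unsatisfiable system of constraints on a set $V$ of Boolean variables. In each round of the game, a questioner selects any $b$ or fewer variables. An adversary assigns them values, and must keep the values of the variables that were also selected in the previous round.

**Definition 4.3.** A **$(b,R)$-strategy** for $\Phi$ consists of sets $\mathcal H_0,\dots,\mathcal H_R$ of assignments to at most $b$ variables, such that:

- (S1) The empty assignment is in $\mathcal H_R$.
- (S2) For all $d\ge1$, $\tau\in\mathcal H_d$ and $J'\subseteq V$ with $|J'|\le b$, some $\sigma\in\mathcal H_{d-1}$ has domain $J'$ and agrees with $\tau$ wherever both are defined.
- (S3) A member of $\mathcal H_0$ satisfies every constraint whose variables it all assigns.

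For odd $k$ and $T$, let $\Phi_{k,T}$ be the Tseitin (1968) system on the grid with $k$ rows and $T$ columns. Its variables are the edges. Each vertex requires its incident edges to have an even sum, except for one vertex $v_0$ in the middle column, which requires an odd sum. Adding all the constraints shows that the system is unsatisfiable.

**Lemma 4.4.** *$\Phi_{k,T}$ has a $(b,R)$-strategy in each of the following cases:*

- *(a) $k\ge3$, $b=3k-1$ and $T=32bR^2+1$;*
- *(b) $k=1$, $b\geq 1$ and $T=2(b+1)^R+1$.*

*Proof intuition.* The adversary keeps one violated vertex and moves it along unselected edges. Cutting the grid takes $k$ edges. Binary search for that vertex needs three cuts: two to confine it and one to halve its interval. With $3k-1$ edges, the questioner must release one side before making a new cut, and the vertex escapes. The full proof is in Appendix B.1.

### 4.2 Encoding Grids in Strings

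Fix an integer $m$. A **tag** is a pair $(C,a)$, where $C$ is a constraint and $a$ maps the variables of $C$ to $[m]$. A set $\Gamma$ of tags is **solvable** if some $x\in[m]^V$ has $(C,x|_C)\in\Gamma$ for every $C$.

A **template** $\Theta$ is a string in which some positions are **slots**, each carrying a tag. The string $\Theta(\Gamma)$ has a mask in every slot whose tag is in $\Gamma$, and the ordinary symbol $\circ$ in every other slot. The template is **faithful** for $L$ if $\Theta(\Gamma)\in L^?$ exactly when $\Gamma$ is solvable.

**Lemma 4.5.** *There are an unambiguous CFL $L_1$ and an unambiguous linear CFL $L_2$ with the following property. Fix an odd $k$, and let $T=N^{o(1)}$ be odd. For all large $N$, the system $\Phi_{k,T}$ has a template of length $N$ that is faithful for $L_1$ with $m=\lfloor N^{2/(k+13)}\rfloor$, and one that is faithful for $L_2$ with $m=\lfloor N^{1/(k+6)}\rfloor$.*

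*Proof intuition.* A derivation sweeps the grid and remembers the values of $x$ on the current cut, which has about $k$ edges. For $L_1$, each endpoint of the current item remembers half of these values, so length about $m^{k/2}$ suffices. For $L_2$, the endpoints take turns remembering all of them. See Appendix B.2.

### 4.3 From Strategies to Transformers

**Lemma 4.6 (Lifting).** *Fix $b\ge4$ and $\gamma\in(0,1)$, and let $m\to\infty$ along any sequence. Let $\Phi$ be an unsatisfiable system on $n>b$ variables, with at most four variables per constraint, that has a $(b,D+1)$-strategy. Suppose that a monotone transformer of depth $D$ accepts $\Theta(\Gamma)$ exactly when $\Gamma$ is solvable, and that $n,D,W,c=m^{o(1)}$. Then for all large $m$,*
$$PD\ \ge\ m^{(1-\gamma)(b+1)}.$$

*Proof intuition.* We compare the computation on an accepted input built from $x\in[m]^V$ with the computation on a random rejected input. For most $x$, each position has a set of at most $b$ variables with the following property: if the rejected input follows the adversary on these variables, then its state at that position is at least the accepted state. At EOS this is a contradiction.

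The difficulty is that a query combines many positions, whose requirements may conflict. We group the positions into a few classes with compatible requirements, and use a different rejected input for each class. Short summaries let us splice these inputs without changing the query's output. See Appendix B.3.

### 4.4 Proofs of the Lower Bounds

*Proof of Theorem 4.1.* Fix an odd $k\ge3$ and $\gamma\in(0,1)$. Apply Lemma 4.4(a) with $R=D+1$. Then $T$ and $n\le2kT$ are $N^{o(1)}$. For $L_1^?$, Lemmas 4.5 and 4.6 give
$$P\ \ge\ m^{3k(1-\gamma)}/D\ =\ N^{(1-\gamma)\frac{6k}{k+13}-o(1)}.$$
For $L_2^?$, the exponent is $(1-\gamma)\frac{3k}{k+6}-o(1)$. The languages do not depend on $k$ or $\gamma$, so we may take $k$ arbitrarily large and $\gamma$ arbitrarily small. All but $N+2$ positions are padding. ∎

*Proof of Theorem 4.2.* Suppose $P\le N^a$ for a constant $a$, and $D=o(\log N)$ on an infinite set of lengths. Fix $b\ge4$ with $b+1>14a$, and apply Lemma 4.4(b) with $R=D+1$. On those lengths $T=N^{o(1)}$, and Lemma 4.5 gives $m=\lfloor N^{1/7}\rfloor$ for both languages. Lemma 4.6 with $\gamma=1/2$ gives $P\ge N^{(b+1)/14-o(1)}$, a contradiction. ∎

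The bound also limits parallel versions of the inside algorithm.

**Corollary 4.7.** *Suppose a circuit of sums, products and nonnegative constants receives a distribution over $\Sigma$ for each of $N$ positions, and outputs the probability that independently drawn symbols form a string of $L_1$. If its depth is $N^{o(1)}$, then it has $N^{6-o(1)}$ gates, whatever their fan-in.*

*Proof.* Use a point mass for an ordinary symbol and the uniform distribution for a mask. Recording which gates are positive gives an AND/OR circuit for $L_1^?$. Simulate it with one position per gate, as in Proposition 3.1, and apply Theorem 4.1. ∎

## 5 Discussion

**The role of the hypotheses.** Theorem 4.1 needs its bound on depth. The CKY algorithm is monotone and uses $O(N^3)$ positions with $O(N)$ layers.

It also needs monotonicity. A round of the parser in §3 consists of one Boolean product of matrices of dimension $O(N^2)$ and $O(N^4)$ further operations. The algorithm of Strassen (1969) therefore gives non-monotone circuits, and hence transformers in the sense of Definition 2.1, with polylogarithmic depth and $O(N^{5.62})$ positions. We prove no lower bound for unrestricted transformers. What we show is that any narrow, shallow construction that lowers the exponent $6$ must give up monotonicity.

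Masks are what make monotonicity a restriction: without them, re-encoding each state $h$ as $(h,-h)$ makes every layer monotone. The bounds of Jerad et al. for unambiguous grammars apply to $L_1$ and $L_2$. They do not apply to the masked languages, because masks introduce ambiguity.

**Monotone complexity.** The framework of lifting a game lower bound, and our accepted and rejected inputs, come from Raz & McKenzie (1999) and Garg et al. (2018). The use of sunflowers and spread families follows Razborov (1985) and Lovett et al. (2022).

The closest work is that of de Rezende et al. (2024). They prove tight lifting and size–depth trade-offs for monotone real circuits of fan-in two, using the cops-and-robber game of Seymour & Thomas (1993) on compressed cylinders. Lemma 4.4 analyzes a game of the same kind. The new part of Lemma 4.6 is that an order-preserving function of *all* positions is charged only once if it has short summaries. Its last step is a rectangle argument of the kind used for multiparty set disjointness (Alon et al., 1999).

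Theorem 4.2 is an analogue, for such functions, of the monotone depth bound of Karchmer & Wigderson (1990). Our encodings by skipping text and matching mirrored labels follow Sudborough (1975) and Abboud et al. (2015).

**Lower bounds for transformers.** Chen et al. (2024) prove unconditional lower bounds for causally masked transformers of very small depth, without assuming monotonicity. Liu et al. (2026) use known bounds for monotone threshold circuits as evidence about transformers. Our bounds apply directly to attention layers, with or without causal masking, and allow polynomial padding.

## 6 Conclusion

For monotone transformers, the $O(\log N)$ looping and $O(N^6)$ padding of Jerad et al. are both optimal, the latter up to a factor $N^{o(1)}$. The proof accounts for the exponent: a shallow computation must relate three cuts of a derivation at once, and each cut has two endpoints in the string. The optimal padding exponent without monotonicity remains open.

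## A Transformer Models: Details

Consider one attention sublayer with $H$ heads, together with any position-wise computation before and after it. Assume that states, scores and values consist of $\beta$-bit fixed-point numbers, and that attention sums are formed exactly before rounding. The score and value that position $q$ contributes to position $p$ depend only on $p$, $q$, $u_p$ and $u_q$.

For averaging hard attention, summarize $Q$ by three quantities per head: the largest score among the positions of $Q$ visible to $p$, the number of positions attaining it, and the sum of their values. Together with the states outside $Q$, these determine the output at $p$. For softmax attention with exponentials rounded to $\beta$ bits, use the contributions of $Q$ to the numerator and the denominator. In both cases $c=O(HW(\beta+\log P))$.

## B Proofs

### B.1 The Pebble Game (Lemma 4.4)

We will define when a pair $(J,v)$, consisting of at most $b$ edges and a vertex, is **$d$-safe**, so that:

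1. $(\emptyset,v_0)$ is $R$-safe.
2. If $(J,v)$ is $d$-safe, $d\ge1$ and $|J'|\le b$, then a path avoiding $J\cap J'$ leads from $v$ to a vertex $v'$ such that $(J',v')$ is $(d-1)$-safe.
3. If $(J,v)$ is $0$-safe, then some edge at $v$ is outside $J$.

Let $\mathcal H_d$ consist of the restrictions $\psi|_J$, where $(J,v)$ is $d$-safe and $\psi\in\{0,1\}^V$ violates exactly the constraint at $v$. The all-zero assignment gives (S1). Flipping $\psi$ along the path in property 2 moves the violation to $v'$ and gives (S2). Property 3 gives (S3).

**Part (b).** The grid is a path. Call $(J,v)$ $d$-safe if, after deleting $J$, the component of $v$ has at least $2(b+1)^d$ vertices. Properties 1 and 3 are immediate. The edges of $J'$ split this component into at most $b+1$ pieces, and moving to the largest gives property 2.

**Part (a): walls.** A column is **free** for $J$ if no edge of $J$ touches it. At most $2b$ columns are not free. A **wall** of $J$ is a maximal run of non-free columns that contains at least $k$ edges of $J$. We use three facts.

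- Since $|J|<3k$, there are at most two walls. Each has at most $2b$ columns.
- If $J_0\subseteq J$, then every wall of $J_0$ lies inside a wall of $J$.
- If no wall lies between two free columns, then their vertices are connected by paths avoiding $J$. Indeed, each intervening run of non-free columns can be crossed along a row with no edge of $J$, and rows can be changed in free columns.

Put $\lambda=16bR$, so that $T=2\lambda R+1$. Call $(J,v)$ $d$-safe if the column $t$ of $v$ is free, is at distance more than $4bd$ from every wall of $J$, and is within $\lambda(R-d)$ of the middle column. Properties 1 and 3 are again immediate.

**Part (a): one round.** Let $(J,v)$ be $d$-safe with $d\ge1$, so there are at least $\lambda$ columns on each side of $t$. Put $J_0=J\cap J'$, and call a wall of $J'$ **old** if it contains a wall of $J_0$. Every wall of $J_0$ is at distance more than $4bd$ from $t$. Hence every old wall is at distance more than $4bd-2b$ from $t$.

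Suppose that every wall of $J'$ is old. Choose a column $t'\in\{t,\dots,t+2b\}$ that is free for $J'$. Its distance from every wall of $J'$ exceeds $4b(d-1)$, and no wall of $J_0$ lies between $t$ and $t'$.

Otherwise at most one wall of $J'$ is old, so all walls of $J_0$ lie on one side of $t$. Consider the nearest $\lambda$ columns on the other side. At most $2b$ of them are not free for $J'$. At most $16b(d-1)$ others are within distance $4b(d-1)$ of a wall of $J'$. Since $2b+16b(d-1)<\lambda$, some column $t'$ remains.

In both cases, take any vertex $v'$ in column $t'$. Then $(J',v')$ is $(d-1)$-safe, and the third fact, applied to $J_0$, gives the required path. ∎

### B.2 The Two Grammars (Lemma 4.5)

**Entries and chains.** Number the $M=kT$ vertices column by column, top to bottom. Let $C_s$ be the constraint at vertex $s$, and let $I_s$ be its set of incident edges. Let $F_s$ be the set of edges with exactly one endpoint among the first $s$ vertices. Then $F_0=F_M=\emptyset$ and $F_s\subseteq F_{s-1}\cup I_s$. Each $F_s$ has at most one horizontal edge per row and at most one vertical edge.

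Write $\langle s,a\rangle$ for the binary word that lists $s$ and the values of a map $a$ in fixed-length fields, using a fixed order of the edges. For a set $E$ of edges, an **$E$-entry** is a pair $(s,a)$ with $s\in[M]$ and $a\colon(F_{s-1}\cap E)\cup I_s\to[m]$. Its tag is $(C_s,a|_{I_s})$, and it carries three words:
$$\mathrm{in}=\langle s-1,a|_{F_{s-1}\cap E}\rangle,\qquad \mathrm{out}=\langle s,a|_{F_s\cap E}\rangle,\qquad \mathrm{msg}=\langle s,a|_{I_s}\rangle .$$

Put $\mathrm{start}=\langle0,\emptyset\rangle$ and $\mathrm{end}=\langle M,\emptyset\rangle$. An **$E$-chain** is a sequence of $E$-entries in which the first in-word is $\mathrm{start}$, each out-word equals the next in-word, and the last out-word is $\mathrm{end}$. It has exactly one entry for each $s$, in order.

An edge with endpoints $s<s'$ belongs to $F_s,\dots,F_{s'-1}$. Hence, if the edge is in $E$, entries $s$ and $s'$ of an $E$-chain give it the same value. Conversely, the restrictions of any $x\in[m]^V$ form an $E$-chain.

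**The language $L_1$.** Let $a$ range over $\{0,1,{:},\#,\circ\}$ in the grammar
$$\begin{aligned}
\mathrm S&\to \mathrm X\,{:}\,{\bullet}\,\mathrm U\,{\bullet}\,{:}\,\mathrm X\ \mid\ \mathrm X\,{\diamond}\,\mathrm X, &\qquad \mathrm U&\to 0\mathrm U0\ \mid\ 1\mathrm U1\ \mid\ {:}\,\mathrm S\,{:}\,,\\
\mathrm X&\to 0\mathrm X0\ \mid\ 1\mathrm X1\ \mid\ \#\mathrm Y, &\qquad \mathrm Y&\to a\mathrm Y\ \mid\ \# .
\end{aligned}$$
The nonterminal $\mathrm X$ derives the strings $u\#y\#\overleftarrow u$, where $u$ is binary and $y$ contains neither $\bullet$ nor $\diamond$. Call these strings **jumps**. The reversal of a jump is a jump. So $L_1$ consists of the strings $\alpha\diamond\overleftarrow{\alpha'}$ with
$$\alpha=\xi_0\,{:}{\bullet}\mu_1{:}\,\xi_1\cdots{:}{\bullet}\mu_t{:}\,\xi_t,\qquad \alpha'=\xi'_0\,{:}{\bullet}\mu_1{:}\,\xi'_1\cdots{:}{\bullet}\mu_t{:}\,\xi'_t,\tag{1}$$
where $t\ge0$, the $\mu_i$ are binary, and the $\xi_i,\xi_i'$ are jumps.

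The grammar is unambiguous. For $\mathrm S$, the rule and its split are determined by the first and last $\bullet$, or by $\diamond$ if there is no $\bullet$. For $\mathrm U$ and $\mathrm X$ the first symbol determines the rule, and for $\mathrm Y$ the length does.

**The template for $L_1$.** Let $E$ consist of the edges with an endpoint in the first $(k+1)/2$ rows, and let $E'$ consist of the rest. Write an entry as
$$\#\ \overleftarrow{\mathrm{in}}\ {:}\ \square\ \mathrm{msg}\ {:}\ \mathrm{out}\ \#,$$
where $\square$ is a slot carrying the entry's tag. Let $\alpha$ consist of $\mathrm{start}\,\#$, then all $E$-entries in order of $s$, then $\#\,\overleftarrow{\mathrm{end}}$. Define $\alpha'$ in the same way from $E'$, and put $\Theta=\alpha\diamond\overleftarrow{\alpha'}$.

Each side has at most $Mm^{(k+11)/2}$ entries, each of length $m^{o(1)}$. So $\Theta$ has length at most $m^{(k+13)/2}\le N$ for large $N$. Insert copies of $\circ$ after the first $\#$ to reach length exactly $N$.

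Suppose $x$ solves $\Gamma$. The slots on the two chains of $x$ hold masks. Fill these with $\bullet$ and all other masks with $\circ$. The result has the form (1).

Conversely, suppose that some filling of $\Theta(\Gamma)$ is in $L_1$. Its unique $\diamond$ is the one in the template. Every $\bullet$ fills a slot whose tag is in $\Gamma$, and so selects an entry. In (1), the word $\mu_i$ is the msg-word of the $i$-th selected entry on each side. The maximal binary prefix of a jump is the reversal of its maximal binary suffix, so the selected entries form an $E$-chain and an $E'$-chain. The two chains have the same msg-words, and every edge is in $E$ or $E'$. Thus the msg-words give every edge the same value at both of its endpoints, and these values solve $\Gamma$.

**The language $L_2$.** Let $a$ range over $\{0,1,\texttt{[},\texttt{]},\circ\}$ in the linear grammar
$$\begin{aligned}
\mathrm S&\to \mathrm Sa\ \mid\ \mathrm A\,\texttt{[}\,, &\qquad \mathrm A&\to 0\mathrm A0\ \mid\ 1\mathrm A1\ \mid\ \texttt{]}\,\mathrm B\,{\bullet}\,,\\
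\mathrm B&\to a\mathrm B\ \mid\ \texttt{[}\,\mathrm C, &\qquad \mathrm C&\to 0\mathrm C0\ \mid\ 1\mathrm C1\ \mid\ {\bullet}\,\mathrm S\,\texttt{]}\ \mid\ \mathrm Z\,\texttt{]}\,,\\
\mathrm Z&\to \mathrm Za\ \mid\ \diamond\,.
\end{aligned}$$
This grammar is also unambiguous. The bracket that ends a run of $\mathrm S$-rules is the first non-binary symbol after the last $\bullet$. The bracket that ends a run of $\mathrm B$-rules is the last non-binary symbol before the first $\bullet$ or $\diamond$. For $\mathrm A$ and $\mathrm C$ the first symbol determines the rule, and for $\mathrm Z$ the length does.

**The template for $L_2$.** Write a $V$-entry as $\texttt{[}\,\mathrm{in}\ \square\ \mathrm{out}\,\texttt{]}$, and let $g$ list all $V$-entries in order of $s$. Put
$$\Theta=\mathrm{start}\ \texttt{]}\ g\ \texttt{[}\ \mathrm{end}\ \diamond\ \overleftarrow g .$$
There are at most $Mm^{k+5}$ entries, so the length is at most $m^{k+6}\le N$ for large $N$. Insert copies of $\circ$ after the first bracket to reach length $N$.

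A derivation reads a filling from both ends toward its unique $\diamond$, so both ends read $g$ forward. Every $\bullet$ again selects an entry whose tag is in $\Gamma$. The nonterminals act as follows:

- $\mathrm S$ skips to the next selected entry on the right.
- $\mathrm A$ checks that its in-word equals the current word on the left, which is $\mathrm{start}$ or the out-word of the last entry selected there.
- $\mathrm B$ skips on the left to the in-word of the next selected entry, or to the final word $\mathrm{end}$.
- $\mathrm C$ checks that this word equals the out-word of the entry on the right.

The compared words are delimited by fixed symbols of the template and by the selected slots, so the other masks do not affect them. The selected entries, taken alternately from the right and the left, therefore form a $V$-chain. Hence $\Gamma$ is solvable.

Conversely, given a solution $x$, select the odd steps of its chain on the right and the even steps on the left. Fill all other masks with $\circ$. Since $M$ is odd, the derivation just described succeeds. ∎

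### B.3 The Lifting Lemma (Lemma 4.6)

Suppose $PD<m^{(1-\gamma)(b+1)}$. In particular, $P\le m^{b+1}$. Put
$$K=m^\gamma,\qquad \eta=\frac{2^{-b-1}}{DPm^n}.$$

**Test inputs.** For $x\in[m]^V$, let $\Gamma_x$ consist of the tags $(C,x|_C)$. This set is solvable, so $\Theta(\Gamma_x)$ is accepted.

For $z\in\{0,1\}^{V\times[m]}$ and a partial map $a$ from $V$ to $[m]$, let $z[a]$ be the Boolean assignment $v\mapsto z(v,a_v)$. Let $\Gamma_z$ consist of the tags $(C,a)$ for which $z[a]$ satisfies $C$. If $x$ solved $\Gamma_z$, then $z[x]$ would satisfy $\Phi$. Hence $\Theta(\Gamma_z)$ is rejected.

We write $h^\ell_q(x)$ and $h^\ell_q(z)$ for the states on these two inputs, and draw $z$ uniformly.

**Invariant.** For $\ell=0,\dots,D$, we construct sets $\mathcal X_\ell\subseteq[m]^V$ and $\mathcal Z_\ell\subseteq\{0,1\}^{V\times[m]}$, and sets $J^\ell_q(x)$ of at most $b$ variables. For all $x\in\mathcal X_\ell$, $z\in\mathcal Z_\ell$ and $q\in[P]$, they satisfy
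$$z[x]\big|_{J^\ell_q(x)}\in\mathcal H_\ell\quad\Longrightarrow\quad h^\ell_q(z)\ge h^\ell_q(x).\tag{2}$$

**Base case.** Let $\mathcal X_0$ and $\mathcal Z_0$ contain everything. If $q$ is a slot whose tag is $(C,x|_C)$, let $J^0_q(x)$ be the variables of $C$. By (S3), the hypothesis of (2) then implies that both inputs have a mask at $q$.

Otherwise let $J^0_q(x)=\emptyset$. Either the two inputs agree at $q$, or $\Theta(\Gamma_x)$ has $\circ$ there and $\Theta(\Gamma_z)$ has a mask. So (2) holds.

**Inductive step.** Assume (2) for $\ell-1$. Call $J$ a **core** of $x\in\mathcal X_{\ell-1}$ at position $p$ if $|J|\le b$ and
$$\Pr_z\big[z\in\mathcal Z_{\ell-1},\ \ z[x]|_J\in\mathcal H_\ell,\ \ h^\ell_p(z)\not\ge h^\ell_p(x)\big]\le\eta.\tag{3}$$

**Claim.** *For each $p$, the members of $\mathcal X_{\ell-1}$ with no core at $p$ make up at most a $(K/m)^{b+1}$ fraction of $[m]^V$.*

We first finish the proof from the claim. Let $\mathcal X_\ell$ contain the members of $\mathcal X_{\ell-1}$ that have a core at every position, and choose such cores as the sets $J^\ell_p(x)$. Obtain $\mathcal Z_\ell$ from $\mathcal Z_{\ell-1}$ by deleting the events in (3), for all $p$ and all $x\in\mathcal X_\ell$. Then (2) holds for $\ell$.

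Since $DP(K/m)^{b+1}<1$, some $x$ lies in $\mathcal X_D$. Also $\Pr[z\notin\mathcal Z_D]\le DPm^n\eta=2^{-b-1}$. By (S1) and (S2), some $\tau\in\mathcal H_D$ has domain $J^D_{\mathrm{EOS}}(x)$. The assignment $z[x]$ extends $\tau$ with probability at least $2^{-b}$, so it does for some $z\in\mathcal Z_D$. By (2) and monotonicity of the classifier, $\Theta(\Gamma_z)$ is accepted. This is a contradiction.

**Proof of the claim.** Suppose that the set $\mathcal B$ of members with no core at $p$ has density greater than $(K/m)^{b+1}$. We find a core for one of its members.

*Step 1: a spread family.* Choose $J\subseteq V$ and $a\in[m]^J$, with $|J|$ as large as possible, such that $\mathcal Y=\{x\in\mathcal B: x|_J=a\}$ has size at least $K^{-|J|}|\mathcal B|$. The empty set qualifies, so such a choice exists. Since $|\mathcal Y|\le m^{n-|J|}$, we have $(K/m)^{|J|}>(K/m)^{b+1}$, and thus $|J|\le b$. By maximality, each variable outside $J$ takes each value on less than a $1/K$ fraction of $\mathcal Y$.

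*Step 2: one output coordinate.* For $i\in[W]$, call $x\in\mathcal Y$ $i$-high if fewer than $|\mathcal Y|/(2W)$ members $x'$ have $h^\ell_{p,i}(x')\ge h^\ell_{p,i}(x)$. Applying this condition to an $i$-high member of least value shows that fewer than $|\mathcal Y|/(2W)$ members are $i$-high. So some $x^*\in\mathcal Y$ is not $i$-high for any $i$. We show that $J$ is a core of $x^*$.

Fix $i\in[W]$ and $\tau\in\mathcal H_\ell$ with domain $J$, and put $\theta=h^\ell_{p,i}(x^*)$. From now on, probabilities over $z$ are conditioned on $z[a]=\tau$. By a union bound over $i$ and averaging over $\tau$, it suffices to prove
$$\Pr\big[z\in\mathcal Z_{\ell-1},\ h^\ell_{p,i}(z)<\theta\big]\le\eta/W.\tag{4}$$

Let $\mathcal Y'=\{x\in\mathcal Y:h^\ell_{p,i}(x)\ge\theta\}$, so that $|\mathcal Y'|\ge|\mathcal Y|/(2W)$. Call two members **disjoint** if they differ on every variable outside $J$. A given member fails to be disjoint from less than a $\delta=2Wn/K$ fraction of $\mathcal Y'$. For pairwise disjoint members $x$, the assignments $z[x]$ are independent. Each equals $\tau$ on $J$ and is uniform elsewhere.

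Let $\mathcal T$ be the set of assignments to at most $b$ variables that are consistent with $\tau$. Then $|\mathcal T|\le(2n+1)^b$. For $x\in\mathcal Y'$, the assignment $z[x]$ extends any given member of $\mathcal T$ with probability at least $2^{-b}$.

For each $q$ and $x\in\mathcal Y'$, use (S2) to choose $\sigma_q(x)\in\mathcal T\cap\mathcal H_{\ell-1}$ with domain $J^{\ell-1}_q(x)$. By (2),
$$z\in\mathcal Z_{\ell-1}\ \text{ and }\ z[x]\supseteq\sigma_q(x)\quad\Longrightarrow\quad h^{\ell-1}_q(z)\ge h^{\ell-1}_q(x).\tag{5}$$

We use the parameters
$$\Lambda=\ln\frac{2PW^2}{\eta},\qquad \rho=\lceil2^b\Lambda\rceil,\qquad \Delta=\Big\lceil\frac{2(b+1)}{\gamma}\Big\rceil,$$
$$s=\lceil(2n+1)^{b\Delta}\ln(2P)\rceil,\qquad r=\lceil2^b((s+1)c+\Lambda)\rceil .$$
Here $\Delta$ is constant and $\Lambda,\rho,s,r$ are $m^{o(1)}$, whereas $\delta=m^{-\gamma+o(1)}$. Hence $r^2W\rho\delta\le m^{-\gamma/2}$ for large $m$.

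*Step 3: a floor for the previous layer.* For each position $q$ and coordinate $e$, let $t_{q,e}$ be the largest number such that at least a $\rho\delta$ fraction of $\mathcal Y'$ satisfies $h^{\ell-1}_{q,e}(x)\ge t_{q,e}$. Among these members we can greedily choose $\rho$ pairwise disjoint ones. By (5), a member $z$ of $\mathcal Z_{\ell-1}$ can have $h^{\ell-1}_{q,e}(z)<t_{q,e}$ only if $z[x]\not\supseteq\sigma_q(x)$ for all $\rho$ of them. Therefore
$$\Pr\big[z\in\mathcal Z_{\ell-1},\ h^{\ell-1}(z)\not\ge t\big]\le PW(1-2^{-b})^\rho\le PWe^{-\Lambda}=\frac{\eta}{2W}.\tag{6}$$

Call $x\in\mathcal Y'$ **exceptional** for $q$ if $h^{\ell-1}_q(x)\not\le t_q$. By the choice of $t$, less than a $W\rho\delta$ fraction of $\mathcal Y'$ is exceptional for any given $q$.

*Step 4: a sample with few exceptions.* There are $x^1,\dots,x^r\in\mathcal Y'$ such that:

- they are pairwise disjoint;
- none is exceptional for $p$;
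- for every $q$, at most $\Delta$ of them are exceptional for $q$.

Indeed, for independent uniform samples, these conditions fail with probability at most $r^2\delta$, $rW\rho\delta$ and $P(rW\rho\delta)^{\Delta+1}$, respectively. Each bound is at most $m^{-\gamma/2}$.

*Step 5: classes with compatible requirements.* A position $q$ **fits** a map $\varphi\colon[r]\to\mathcal T$ if $\varphi(j)=\sigma_q(x^j)$ whenever $x^j$ is exceptional for $q$. A position fits a uniformly random map with probability at least $|\mathcal T|^{-\Delta}$. So it fits none of $s$ independent random maps with probability at most $1/(2P)$.

We can therefore fix maps $\varphi_1,\dots,\varphi_s$ and partition $[P]\setminus\{p\}$ into classes $Q_1,\dots,Q_s$, possibly empty, such that every position of $Q_g$ fits $\varphi_g$. These choices do not depend on $z$.

*Step 6: splicing rejected inputs.* Let
$$\mathcal Z^*=\{z\in\mathcal Z_{\ell-1}:\ z[a]=\tau,\ \ h^{\ell-1}(z)\ge t,\ \ h^\ell_{p,i}(z)<\theta\}.$$
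Group its members by the state $h^{\ell-1}_p(z)$ and by the summaries of $Q_1,\dots,Q_s$ for $f^\ell_p$. There are at most $2^{(s+1)c}$ groups. For each group $\mathcal R$, we show that
$$\text{for every }j\in[r]\text{ there is }g\in[s]\text{ such that no }z\in\mathcal R\text{ has }z[x^j]\supseteq\varphi_g(j).\tag{7}$$

Suppose (7) fails for some $j$. For each $g$, choose $z_g\in\mathcal R$ with $z_g[x^j]\supseteq\varphi_g(j)$. Define $u\in\prod_qS^{\ell-1}_q$ by $u_q=h^{\ell-1}_q(z_g)$ for $q\in Q_g$, and let $u_p$ be the group's common state at $p$.

We can reach $u$ from $h^{\ell-1}(z_1)$ by replacing one class at a time, and no replacement changes the summary of that class. Hence $f^\ell_p(u)=h^\ell_p(z_1)$, whose $i$-th coordinate is less than $\theta$.

On the other hand, $u\ge h^{\ell-1}(x^j)$. If $x^j$ is not exceptional for $q$, which includes the case $q=p$, then $u_q\ge t_q\ge h^{\ell-1}_q(x^j)$. If $x^j$ is exceptional for $q\in Q_g$, then $\sigma_q(x^j)=\varphi_g(j)$, and (5) applies to $z_g$. By monotonicity, the $i$-th coordinate of $f^\ell_p(u)$ is at least $h^\ell_{p,i}(x^j)\ge\theta$. This contradiction proves (7).

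The assignments $z[x^1],\dots,z[x^r]$ are independent. By (7), each group avoids $r$ independent events, each of probability at least $2^{-b}$. Thus
$$\Pr[z\in\mathcal Z^*]\le2^{(s+1)c}(1-2^{-b})^r\le e^{-\Lambda}\le\frac{\eta}{2W}.$$
Together with (6), this proves (4). So $J$ is a core of $x^*\in\mathcal B$, contrary to the definition of $\mathcal B$. This proves the claim and the lemma. ∎
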